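# FSZO: MULTI-SCALE ZEROTH-ORDER CONVEX OPTIMIZATION BEYOND THE $d/\varepsilon^2$ BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) methods replace gradients by function values, and in dimension $d$ they are generally expected to need $d$ times as many queries as first-order (FO) methods. For a convex $G$-Lipschitz loss, radius $R$ and accuracy $\varepsilon$, this gives $d(GR/\varepsilon)^2$ evaluations, which was recently proved near-optimal for nonsmooth losses in high dimension. Known methods for smooth losses do better only when the smoothness constant $L$ is small. We show that smoothness allows a polynomial improvement even when $L$ is very large. The reason is a *curvature-splitting effect*: if the loss is averaged over $n$ large perturbations that are drawn once and then frozen, then at every point a typical copy has only about $d/n$ sharply curved directions. Small perturbations in a random subspace can resolve these directions. The resulting method, FSZO, uses $d(GR/\varepsilon)^c$ exact evaluations for any fixed $c>\sqrt2$, up to factors polylogarithmic in the parameters, including $L$. In contrast, methods whose Gaussian perturbation scale is bounded below need nearly $d(GR/\varepsilon)^2$ evaluations once $L$ is large enough. We also show that no method achieves an exponent below $1$.

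## 1 INTRODUCTION

ZO optimization trains a model from loss values alone, which has made it a practical tool when backpropagation is too expensive (Malladi et al., 2023). Its main cost is the number of evaluations. A gradient contains $d$ numbers and a loss value contains one, and the standard ZO guarantees are accordingly $d$ times their FO counterparts (Nesterov & Spokoiny, 2017).

Most ZO methods probe the loss at a single perturbation scale. The recent MSZO method (Anonymous, 2026) combines a small scale with a large one and reports better fine-tuning accuracy. Its convergence bound, however, is best when the large scale has weight zero. This leaves open the question behind that work: *can perturbations at several scales reduce the order of the number of evaluations?*

Recent lower bounds suggest that they cannot, at least for convex losses. Write $\kappa=GR/\varepsilon$. In high dimension, about $d\kappa^2$ evaluations are necessary for $G$-Lipschitz losses (Zhang et al., 2026), and $d\sqrt{LR^2/\varepsilon}$ are necessary for $L$-smooth losses (Dorn et al., 2026). Single-scale methods attain both rates. For a loss with both properties, such as a log-sum-exp at low temperature, the best bound we know of is
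$$\widetilde O\Big(d\,\min\big\{\kappa^2,\ \sqrt{LR^2/\varepsilon},\ d\big\}\Big).$$

We show that the answer is nevertheless yes. The term $\kappa^2$ can be replaced by $\kappa^c$ for any $c>\sqrt2$, and $L$ then enters only through its logarithm. For example, with $G=R=1$, $\varepsilon=d^{-1/2}$ and $L=d^{10}$, the bound falls from $d^2$ to $d^{1.71}$.

Our method, frozen-shift ZO (FSZO), gives different tasks to different scales. Large perturbations are drawn once and make the sharply curved part of the loss low-dimensional. Smaller perturbations then search a random subspace for a point whose gradient carries the same information as an average of many ordinary gradients. The method pays $d$ evaluations for a full gradient only at such points.

Our contributions are the following:

- We prove the curvature-splitting effect for every Lipschitz convex function, uniformly over a ball (Lemma 1). No low-rank or spectral assumption is made.
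- We show that $\widetilde O(d\kappa^c)$ evaluations suffice for every $c>\sqrt2$ (Theorem 1). A corresponding gain holds for stationary points of weakly convex losses (Corollary 1).
- We show that methods with a fixed smallest scale, including MeZO and MSZO, need $\widetilde\Omega(d\kappa^2)$ evaluations on this class (Theorem 2), and that all methods need $\widetilde\Omega(d\kappa)$ (Proposition 1).

FO methods need $\Omega(\kappa^2)$ gradients on the same class. Hence the worst-case ZO complexity of a standard convex class is polynomially smaller than $d$ times its FO complexity.

## 2 RELATED WORK

**Complexity of ZO convex optimization.** The rate $d\kappa^2$ is attained by two-point methods (Duchi et al., 2015; Shamir, 2017), the rate $d\sqrt{LR^2/\varepsilon}$ by acceleration (Nesterov & Spokoiny, 2017), and $\widetilde O(d^2)$ by localization methods (Protasov, 1996; Lee et al., 2018). For exact values, nearly matching nonsmooth lower bounds are due to Kerger (2026) for deterministic algorithms and Zhang et al. (2026) for randomized ones. Wu et al. (2026) and Dorn et al. (2026) prove the corresponding smooth bounds. None of these covers randomized algorithms under simultaneous Lipschitz and smoothness constraints. Faster rates are known if the Hessian is assumed to have small effective rank (Malladi et al., 2023; Yue et al., 2023). FSZO creates a small effective rank by perturbation.

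**Techniques used in this work.** Our surrogate is a finite-sample version of randomized smoothing (Duchi et al., 2012). The volume argument in Lemma 1 is that of the Steiner formula for convex functions (Colesanti & Hug, 2000). Lemma 2 adapts recursive regularization (Allen-Zhu, 2018; Davis & Drusvyatskiy, 2018; Foster et al., 2019). Lemma 3 adapts dual random projection and iterative sketching (Zhang et al., 2013; Pilanci & Wainwright, 2016; Lacotte & Pilanci, 2022), where the sketch size is governed by a rank or a Gaussian width. The outer loops use dual coordinate ascent (Shalev-Shwartz & Zhang, 2013) and inexact acceleration (Devolder et al., 2014; Lin et al., 2015), with accuracies allocated as in gradient sliding (Lan, 2016). What is new is the uniform bound for frozen shifts and its use in a reduction that lowers the exponent of any ZO solver.

## 3 ANALYSIS ON THE EFFECT OF FROZEN LARGE-SCALE PERTURBATIONS

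### 3.1 Preliminary of Finite Differences and Moreau Envelopes

The algorithm can evaluate a fixed function $f:\mathbb R^d\to\mathbb R$ exactly. Let $B(x,r)$ denote the closed Euclidean ball. Given $x_0$, $R$ and $\varepsilon$, we call $\hat x$ an *$\varepsilon$-solution* if
$$f(\hat x)\le\min_{B(x_0,R)}f+\varepsilon .$$
The Lipschitz constant $G$ and the smoothness constant $L$ are known, and $\kappa=GR/\varepsilon\ge1$. Set $\Lambda=\log(8+d+\kappa+LR/G)$. The notation $\widetilde O$ hides powers of $\Lambda$ and of the logarithm of the inverse failure probability. The letter $C$ denotes absolute constants. Except in the final statements, we rescale so that $G=R=1$ and $x_0=0$.

Forward differences at scale $s$ along the coordinate axes estimate $\nabla f(y)$ with error at most $Ls\sqrt d/2$. Thus $d+1$ evaluations give a gradient to any prescribed accuracy. We call this *reading* the gradient.

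Let $f$ be convex, with conjugate $f^*$. Its Moreau envelope with parameter $\lambda>0$ is
$$M(z)=\min_y\Big\{f(y)+\frac\lambda2\|y-z\|^2\Big\}=\max_g Q_z(g),\qquad Q_z(g)=\langle g,z\rangle-f^*(g)-\frac{\|g\|^2}{2\lambda}.\tag{1}$$
It is convex, $1$-Lipschitz and $\lambda$-smooth, and $0\le f-M\le1/(2\lambda)$. The maximizer in (1) is $\nabla M(z)$. We measure the quality of a vector $g$ by
$$\operatorname{gap}_z(g)=\lambda\big(M(z)-Q_z(g)\big)\ge0.\tag{2}$$

### 3.2 The Curvature-Splitting Effect

Fix $\delta\in(0,1]$, and let $\Sigma$ be the set of powers of two in $[\delta/(4\sqrt{d+1}),1]$. With $\zeta\sim\mathcal N(0,I)$, define
$$k_\sigma(z)=\frac{2\lambda}{\sigma^2}\Big(\mathbb E\,M(z+\sigma\zeta/\lambda)-M(z)\Big),\qquad k(z)=1+\max_{\sigma\in\Sigma}k_\sigma(z).\tag{3}$$
Convexity and smoothness give $0\le k_\sigma\le d$. We call $k(z)$ the *effective dimension* at $z$. For a quadratic with Hessian $A$, formula (3) gives $k_\sigma=\operatorname{tr}A(A+\lambda I)^{-1}$, a soft count of the directions with curvature above $\lambda$.

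The effective dimension can be of order $d$ exactly where an optimizer needs to go, as with $f(x)=\|x\|$ at the origin. Suppose instead that we average $n$ randomly shifted copies of this function. A point can then sit at the apex of one copy, but not of two. The following lemma gives the general form of this observation.

**Lemma 1 (Curvature Splitting).** *Let $f$ be convex and $1$-Lipschitz. Let $n\ge1$, $\rho\in(0,1]$ and $\lambda=n/\rho$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $B(0,\rho)$. With probability at least $0.99$,*
$$\sup_{\|x\|\le2}\ \sum_{i=1}^n k(x+\xi_i)\le n+Cd\log^2(2d\lambda/\delta).\tag{4}$$

The $n$ copies therefore share a total effective dimension of about $d$. Because (4) holds for all $x$ at once, it applies to iterates that depend on the shifts.

## 4 THE PROPOSED FROZEN-SHIFT MULTI-SCALE ZO METHOD

FSZO takes a ZO solver of cost $\widetilde O(d\kappa^c)$, with $c\in[1,2]$, and builds a new solver from it. Its parameters are
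$$n=\big\lceil\varepsilon^{-c/(c+2)}\big\rceil,\qquad\rho=\varepsilon,\qquad\mu=1/\varepsilon,\qquad\lambda=n\mu,\qquad\delta=\sqrt{n\varepsilon}.\tag{5}$$

**The large scale.** We draw the shifts of Lemma 1 once and define
$$F(x)=\frac1n\sum_{i=1}^nM(x+\xi_i),\qquad\Phi(v)=\min_x\Big\{F(x)+\frac\mu2\|x-v\|^2\Big\}.\tag{6}$$
The function $\Phi$ is convex, $\mu$-smooth and within $2\varepsilon$ of $f$. An accelerated method minimizes it in $O(1/\varepsilon)$ steps. Dual coordinate ascent implements each step with $\widetilde O(n)$ proximal steps. A *proximal step* at $z=x+\xi_i$ finds a point $y$ with $\operatorname{gap}_z(\nabla f(y))\le\delta^2$.

**The smaller scales.** Let $a$ be the current estimate of $\nabla M(z)$, and let $S\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. For $u\in\mathbb R^m$, set
$$y(u)=z+\frac{S^\top u-a}{\lambda},\qquad h(u)=\lambda f(y(u))-\langle Sa,u\rangle+\frac12\|u\|^2.\tag{7}$$
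One value of $h$ costs one value of $f$. We run the given solver on $h$ over a geometrically shrinking sequence of radii, until $\nabla h(u)$ is small. The number of radii is logarithmic in $L$. We then read $g=\nabla f(y(u))$.

If $m$ exceeds a constant multiple of $k(z)$, this one gradient halves the error bound on $a$. Since $k(z)$ is unknown, we double $m$ until the statistic
$$W(u,g)=\|g-a\|^2+2\langle S(g-a),u\rangle+\|u\|^2\tag{8}$$
is small, which certifies progress.

**The resulting cost.** By Lemma 1, the solver runs in dimension about $d/n$ on average. The total cost is therefore
$$\widetilde O\Big(\frac n\varepsilon\Big[d+\frac dn\,\delta^{-c}\Big]\Big)=\widetilde O\Big(\frac d\varepsilon\big[n+(n\varepsilon)^{-c/2}\big]\Big),\tag{9}$$
and the choice of $n$ in (5) balances the two terms. Appendix C gives the pseudocode.

## 5 CONVERGENCE ANALYSIS

We bound the cost of the two subroutines and then iterate the reduction.

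**Assumption 1 (Smoothness).** The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Convexity and Bounded Gradients).** The function $f$ is convex and $G$-Lipschitz.

We call an exponent $c$ *attainable* if there are a constant $A$ and a randomized algorithm with the following two properties, for all values of the parameters.

1. On every run it makes at most $d\kappa^c\Lambda^A$ evaluations, all in $B(x_0,2R)$, and it outputs a point of $B(x_0,R)$.
2. Under Assumptions 1 and 2, the output is an $\varepsilon$-solution with probability at least $1/2$.

**Lemma 2 (Small Gradients).** *Let $c\in[1,2]$ be attainable, and let $0<\gamma\le b\le G'$. Let $h:\mathbb R^m\to\mathbb R$ be $1$-strongly convex and $L'$-smooth, with minimizer in $B(0,b)$ and with $\|\nabla h\|\le G'$ on $B(0,4b)$. With probability at least $1-p$, one can find $u$ with $\|\nabla h(u)\|\le\gamma$ using*
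$$m\,(G'/\gamma)^c\operatorname{polylog}(m,L',G'/\gamma,1/p)$$
*evaluations. Even if the hypotheses on $h$ fail, this budget is respected, and all queries and the output lie in $B(0,4b)$.*

**Lemma 3 (Cost of a Proximal Step).** *Let $c\in[1,2]$ be attainable, and let Assumptions 1 and 2 hold with $G=1$. Use the parameters (5), and suppose $n\le d$ and $\delta\le1$. For every $z$, with probability at least $1-p$, Algorithm 2 returns $y$ with $\operatorname{gap}_z(\nabla f(y))\le\delta^2$ after*
$$\widetilde O\big(d+(d/n+k(z))\,\delta^{-c}\big)\tag{10}$$
*evaluations, and $y$ and all queries lie within $C\sqrt n/\lambda$ of $z$.*

**Lemma 4 (Exponent Reduction).** *The exponent $2$ is attainable. If $c\in[1,2]$ is attainable, then so is $(2c+2)/(c+2)$.*

Starting from $2$, Lemma 4 produces the exponents $3/2,\ 10/7,\ 17/12,\dots$, which decrease to $\sqrt2$.

**Theorem 1 (Convergence of FSZO).** *For every $c>\sqrt2$ there is a constant $A_c$ with the following property. Under Assumptions 1 and 2, for every $d$, every $\varepsilon\le GR$ and every $p\in(0,1/2]$, a randomized algorithm finds an $\varepsilon$-solution with probability at least $1-p$ using at most*
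$$d\,\Big(\frac{GR}{\varepsilon}\Big)^{c}\,\Lambda^{A_c}\log(1/p)\tag{11}$$
*function evaluations.*

**Remark 1.** *The standard FO lower bounds use locally smoothed maxima of affine functions (Guzmán & Nemirovski, 2015; Diakonikolas & Guzmán, 2020). These satisfy both assumptions. They show that $\Omega(\kappa^2)$ gradient queries are necessary once $d$ and $LR/G$ exceed a fixed power of $\kappa$. The budget (11) would pay for only $\widetilde O(\kappa^c)$ finite-difference gradients.*

**Corollary 1.** *Let $f$ be $L$-smooth and $G$-Lipschitz. Suppose $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell>0$, and $f(x_0)-\inf f\le\Delta_0$. For every fixed $c>\sqrt2$ and every $\varepsilon\le G$, one can find a point with $\|\nabla f\|\le\varepsilon$, with probability at least $1-p$, using*
$$d\,\Big(1+\frac{\ell\Delta_0}{\varepsilon^2}\Big)\Big(\frac G\varepsilon\Big)^{c}\operatorname{polylog}\Big(d,\frac G\varepsilon,\frac L\ell,\frac{\ell\Delta_0}{\varepsilon^2},\frac1p\Big)$$
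*evaluations.*

For such nonconvex losses, the dependence $\varepsilon^{-4}$ of subgradient methods (Davis & Drusvyatskiy, 2019) thus becomes $\varepsilon^{-3.42}$, and the perturbations leave no error floor.

Appendix A contains the proofs.

## 6 COMPARISON WITH LOWER BOUNDS

We say that a method has *smallest scale* $s_{\min}>0$ if every query has the form $x+s\zeta$, where $\zeta\sim\mathcal N(0,I)$, $|s|\ge s_{\min}$, and $x$ and $s$ are chosen before $\zeta$ is drawn. One direction may be used at many scales. The schedule, the update rule and the output are arbitrary. MeZO and MSZO are of this form.

**Theorem 2 (Methods with a Smallest Scale).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0\le\kappa\le\sqrt d$ and $L\ge100\,d^5G/\min\{s_{\min},R\}$. Suppose a method with smallest scale $s_{\min}$ finds an $\varepsilon$-solution with probability at least $1/2$ for every $f$ satisfying Assumptions 1 and 2. Then its budget is at least $c_0\,d\kappa^2/\log d$.*

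At the threshold value of $L$, the bound (11) depends only polylogarithmically on $R/s_{\min}$. The two theorems therefore give a polynomial separation on one function class. The next result limits any further improvement.

**Proposition 1 (Arbitrary Methods).** *Let $C_0\le\kappa\le d$ and $L\ge G^2/\varepsilon$. Every randomized algorithm with the same success guarantee needs $\Omega\big(d\kappa/(\log\log\kappa)^2\big)$ evaluations.*

Both results are proved in Appendix B. Theorem 2 adapts the construction of Zhang et al. (2026), and Proposition 1 is a reduction from Dorn et al. (2026).

Table 1: Number of exact evaluations for convex $G$-Lipschitz losses with $\kappa\le\sqrt d$, up to polylogarithmic factors.

| Losses | Methods | Lower bound | Upper bound |
|---|---|---|---|
| Nonsmooth | All | $d\kappa^2$ (Zhang et al., 2026) | $d\kappa^2$ (Shamir, 2017) |
| Smooth, large $L$ | Fixed smallest scale | $d\kappa^2$ (Theorem 2) | $d\kappa^2$ if the scale is small enough |
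| Smooth, large $L$ | All | $d\kappa$ (Proposition 1) | $d\kappa^c$ for any $c>\sqrt2$ (Theorem 1) |

## 7 CONCLUSION

Frozen large perturbations and scheduled small ones together reduce the cost of ZO convex optimization from $d\kappa^2$ to $d\kappa^c$ for any $c>\sqrt2$, with only polylogarithmic dependence on smoothness. The optimal exponent lies in $[1,\sqrt2]$, and we have not determined it. Theorem 2 shows that very small scales are necessary for the gain. We do not prove that large scales are necessary.

The result concerns exact evaluations of a fixed loss. It does not extend to two-point feedback on fresh mini-batches, where $d\kappa^2$ is optimal even for linear losses (Duchi et al., 2015). FSZO also stores $n$ gradients and has large logarithmic factors, so we make no claim about its practical speed.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been independently refereed.

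## A THE PROOF OF CONVERGENCE ANALYSIS

We use four standard facts.

**(F1) Amplification.** Repeating an algorithm $\lceil\log_2(1/p)\rceil$ times and keeping the output with the smallest value raises its success probability from $1/2$ to $1-p$.

**(F2) Localization.** An algorithm attaining $c$ also succeeds on a convex $L$-smooth $f$ whose gradient is bounded by $G$ only on $B(x_0,2R)$. To see this, let $\bar f(x)=\max_{\|g\|\le G}\{\langle g,x\rangle-f^*(g)\}$. This function is convex and $G$-Lipschitz. It is $L$-smooth because its conjugate is $1/L$-strongly convex. It equals $f$ wherever $\|\nabla f\|\le G$, so the runs on $f$ and $\bar f$ coincide.

**(F3) Nonnegative smooth functions.** If $\phi\ge0$ is $\lambda$-smooth on $\mathbb R^d$, then $\|\nabla\phi\|^2\le2\lambda\phi$. Consequently $\phi(z')\le2\phi(z)+\lambda\|z'-z\|^2$.

**(F4) Matrix deviation** (Liaw et al., 2017). Let $S\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. For a bounded set $\mathcal K\subset\mathbb R^d$, let $w(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}\langle v,\zeta\rangle$. For $t\ge1$, with probability at least $1-2\exp(-t^2)$,
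$$\sup_{v\in\mathcal K}\big|\|Sv\|-\|v\|\big|\le\frac C{\sqrt m}\Big(w(\mathcal K)+t\sup_{v\in\mathcal K}\|v\|\Big).$$

### A.1 Proof of Lemma 1

*Proof.* Since $\nabla M$ is Lipschitz, $H=\nabla^2M/\lambda$ exists almost everywhere, and $0\preceq H\preceq I$. The map $\Psi(z)=z+\nabla M(z)/\lambda$ is Lipschitz. It is injective because $\nabla M$ is monotone, and it moves each point by at most $1/\lambda$. For every $x$, the area formula gives
$$\int_{B(x,\rho)}\det(I+H(z))\,dz=\operatorname{vol}\Psi(B(x,\rho))\le\operatorname{vol}B(x,\rho+1/\lambda).$$
We have $1+t\ge2^t$ on $[0,1]$, so $\det(I+H)\ge2^{\operatorname{tr}H}$. For $\xi$ uniform in $B(0,\rho)$, it follows that
$$\mathbb E_\xi\,2^{\operatorname{tr}H(x+\xi)}\le\Big(1+\frac1{\lambda\rho}\Big)^d\le\exp(d/n).\tag{12}$$

The heat equation gives
$$\mathbb EM(z+\sqrt\tau\zeta)-M(z)=\frac\lambda2\int_0^\tau\mathbb E\operatorname{tr}H(z+\sqrt t\zeta)\,dt.$$
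Thus $k_\sigma(z)=\mathbb E_{t,\zeta}\operatorname{tr}H(z+\sqrt t\zeta)$, with $t$ uniform in $[0,\sigma^2/\lambda^2]$. Apply Jensen's inequality, and then (12) at the center $x+\sqrt t\zeta$. This gives $\mathbb E_\xi2^{k_\sigma(x+\xi)}\le\exp(d/n)$. By independence and Markov's inequality, for fixed $x$ and $\sigma$,
$$\Pr\Big[\sum_{i=1}^nk_\sigma(x+\xi_i)\ge b\Big]\le2^{-b}\exp(d).\tag{13}$$

The function $k_\sigma$ is $(4\lambda/\sigma^2)$-Lipschitz. Take a net of $B(0,2)$ with mesh $\sigma^2/(4n\lambda)$ and at most $(1+16n\lambda/\sigma^2)^d$ points. Moving $x$ to the nearest net point changes the sum in (13) by at most $1$. Since $n\le\lambda$, a union bound over the nets shows that, with probability at least $0.99$,
$$\sum_{i=1}^nk_\sigma(x+\xi_i)\le Cd\log(2d\lambda/\delta)\qquad\text{for all }\|x\|\le2\text{ and }\sigma\in\Sigma.$$
Finally, $k\le1+\sum_{\sigma\in\Sigma}k_\sigma$ and $|\Sigma|\le C\log(2d/\delta)$. This proves (4). □

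### A.2 Proof of Lemma 2

*Proof.* Let $J=\lceil\log_2L'\rceil$ and $\nu=\gamma/(2J+2)$. Each call below uses the solver attaining $c$, localized by (F2). We amplify each call by (F1), so that all calls succeed with probability at least $1-p$.

*Phase 1.* Start at $0$. For each radius $b'=b,\,b/2,\,b/4,\dots$ that exceeds $\nu$, call the solver on $h$ from the current point, with radius $b'$ and accuracy $b'^2/8$. If the minimizer is within $b'$ of the current point, strong convexity puts it within $b'/2$ of the output. All queries lie in $B(0,2b)$, and each call has $\kappa=8G'/b'\le8G'/\nu$. We obtain $u_0\in B(0,2b)$ within $\nu$ of the minimizer.

*Phase 2.* Set $h_0=h$. For $j=0,\dots,J-1$, define
$$h_{j+1}(u)=h_j(u)+2^{j-1}\|u-u_j\|^2.$$
Obtain $u_{j+1}$ by calling the solver on $h_{j+1}$ from $u_j$, with radius $\nu2^{-j}$ and accuracy $\nu^22^{-j-2}$. Each $h_j$ is $2^j$-strongly convex and $2^{J+1}$-smooth.

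Every call returns a point within its radius. Hence each $u\in B(u_j,2\nu2^{-j})$ satisfies
$$\|u-u_i\|\le2\nu2^{-i}\qquad(0\le i\le j).\tag{14}$$
In particular $u\in B(0,4b)$, and $\|\nabla h_{j+1}(u)\|\le G'+2J\nu\le2G'$. The call therefore has $\kappa=8G'/\nu$.

Let $u_j^*$ minimize $h_j$. We show by induction that $\|u_j-u_j^*\|\le\nu2^{-j}$. Phase 1 gives the case $j=0$. The inequalities $h_{j+1}(u_{j+1}^*)\le h_{j+1}(u_j^*)$ and $h_j(u_j^*)\le h_j(u_{j+1}^*)$ imply
$$\|u_{j+1}^*-u_j\|\le\|u_j^*-u_j\|\le\nu2^{-j}.$$
So $u_{j+1}^*$ lies within the radius of the call. Strong convexity then gives $\|u_{j+1}-u_{j+1}^*\|\le\nu2^{-j-1}$.

By smoothness of $h_J$ and (14),
$$\|\nabla h(u_J)\|\le\|\nabla h_J(u_J)\|+\sum_{i<J}2^i\|u_J-u_i\|\le2\nu+2J\nu=\gamma.$$
There are $O(J+\log(b/\nu))$ calls, each with $\kappa\le16(J+1)G'/\gamma$. This gives the stated cost. The budget and the locations of the queries did not use the hypotheses on $h$. □

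### A.3 Proof of Lemma 3

*Proof.* Write $k=k(z)$, $g^*=\nabla M(z)$ and $y^*=z-g^*/\lambda$, so that $g^*=\nabla f(y^*)$. Define
$$D(\Delta)=\lambda\big[f^*(g^*+\Delta)-f^*(g^*)-\langle y^*,\Delta\rangle\big].$$
This function is convex, lower semicontinuous and nonnegative, and $D(0)=0$. Expanding (2) gives
$$\operatorname{gap}_z(g^*+\Delta)=D(\Delta)+\tfrac12\|\Delta\|^2.\tag{15}$$

Let $\theta=1/200$. Algorithm 2 maintains the invariant $\|a-g^*\|\le r$, starting from $a=0$ and $r=1$. It always has $r>\delta/2$. We analyze one trial under this invariant. Put
$$e=a-g^*,\qquad\beta(v)=\|Sv\|^2-\|v\|^2,\qquad\mathcal K=\{\Delta:D(\Delta)+\tfrac12\|\Delta\|^2\le r^2\}.$$

*Step 1: a deterministic inequality.* For any $u$, let $g=\nabla f(y(u))$ and $\Delta=g-g^*$. Then $\|\Delta\|\le2$ and
$$\nabla h(u)=S(\Delta-e)+u,\qquad W(u,g)=\|\nabla h(u)\|^2-\beta(\Delta-e).\tag{16}$$
Since $y(u)\in\partial f^*(g)$,
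$$D(\Delta)\le\lambda\langle\Delta,y(u)-y^*\rangle=\langle S\Delta,u\rangle-\langle\Delta,e\rangle.\tag{17}$$
Substituting $u=\nabla h(u)-S\Delta+Se$ gives
$$D(\Delta)+\|S\Delta\|^2\le\langle S\Delta,Se\rangle-\langle\Delta,e\rangle+\langle S\Delta,\nabla h(u)\rangle.$$
The left side is convex in $\Delta$ and vanishes at $0$, and the right side is linear in $\Delta$. So the inequality also holds with $\Delta$ replaced by $v=t\Delta$, for any $t\in[0,1]$. Now use
$$2\big(\langle Sv,Se\rangle-\langle v,e\rangle\big)=\beta(v)+\beta(e)-\beta(v-e),\qquad2\langle Sv,\nabla h\rangle\le\|Sv\|^2+\|\nabla h\|^2.$$
Together with (15), these give
$$\operatorname{gap}_z(g^*+t\Delta)\le\tfrac12\big[\beta(e)-\beta(t\Delta-e)+\|\nabla h(u)\|^2\big]\qquad(0\le t\le1).\tag{18}$$

*Step 2: the width of $\mathcal K$.* For $\Delta\in\mathcal K$, equation (1) gives
$$\lambda\big[M(z+\sigma\zeta/\lambda)-M(z)\big]\ge-r^2+\sigma\langle g^*+\Delta,\zeta\rangle.$$
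Take the supremum over $\Delta$ and then the expectation. For $\sigma\in\Sigma$, this yields $w(\mathcal K)\le\sigma k/2+r^2/\sigma$. Since $1\le k\le d+1$ and $\delta/2<r\le1$, some $\sigma\in\Sigma$ lies in $(r/(2\sqrt k),\,r/\sqrt k]$. Therefore
$$w(\mathcal K-e)=w(\mathcal K)\le\tfrac52r\sqrt k.$$
Both $\mathcal K$ and $\mathcal K-e$ lie in $B(0,(1+\sqrt2)r)$, and both are fixed before $S$ is drawn.

Every trial has $m\ge d/n+C_1t_0^2$, where $C_1$ is a large absolute constant and $t_0\ge1$ is chosen in Step 6. Apply (F4) to the unit sphere and to the sets $\{e\}$, $\mathcal K$ and $\mathcal K-e$. With probability at least $1-8\exp(-t_0^2)$,
$$\|S\|\le C\sqrt n,\qquad\|Se\|\le\|e\|+\theta r,\tag{19}$$
and, if $m\ge C_1k$, also
$$\big|\|Sv\|-\|v\|\big|\le\theta r\quad\text{and hence}\quad|\beta(v)|\le5\theta r^2\qquad\text{for all }v\in\mathcal K\cup(\mathcal K-e).\tag{20}$$
We assume these events below.

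*Step 3: an accepted trial is correct.* The trial reads $\tilde g$ with $\|\tilde g-g\|\le\theta r^2/(7+24\|S\|)$. Since $\|g-a\|\le3$ and $\|u\|\le12r$, we have $|W(u,\tilde g)-W(u,g)|\le\theta r^2$. By (19), $\beta(e)\le3\theta r^2$. If $W(u,\tilde g)\le r^2/16$, then (16) and (18) with $t=1$ give
$$\operatorname{gap}_z(g)\le\tfrac12\big(4\theta+\tfrac1{16}\big)r^2\le r^2/18.$$
By (15), $\|g-g^*\|\le r/3$, and so $\|\tilde g-g^*\|\le r/2$. This preserves the invariant. When $r\le\delta$, it also proves the claimed accuracy.

*Step 4: if $m\ge C_1k$, every $u$ with $\|\nabla h(u)\|\le\theta r$ passes the test.* We claim that $\Delta\in\mathcal K$. The function $t\mapsto\operatorname{gap}_z(g^*+t\Delta)$ is finite, convex and lower semicontinuous on $[0,1]$, so it is continuous there. If $\Delta\notin\mathcal K$, it takes the value $r^2$ at some $t$, and then $t\Delta\in\mathcal K$. Now (18) and (20) give $r^2\le\frac12(8\theta+\theta^2)r^2$, a contradiction.

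Since $\Delta\in\mathcal K$, equations (16) and (20) give $W(u,g)\le6\theta r^2$. Hence $W(u,\tilde g)\le7\theta r^2<r^2/16$.

*Step 5: if $m\ge C_1k$, Lemma 2 finds such a $u$.* The function $h$ is $1$-strongly convex and $(1+L\|S\|^2/\lambda)$-smooth. Step 4 applies to its minimizer $u^*$, so (16) and (20) give
$$\|u^*\|=\|S(\Delta-e)\|\le(1+\sqrt2+\theta)r\le3r.$$
Next, take any $u$ with $\|u\|\le12r$, and its associated $\Delta$. By (17), $D(\Delta)\le2r+12r\|S\Delta\|$. Let
$$t=\big(1+2D(\Delta)/r^2+2/r\big)^{-1}.$$
Then $D(t\Delta)\le r^2/2$ and $\|t\Delta\|\le r$, so $t\Delta\in\mathcal K$. By (20),
$$\|S\Delta\|\le\|\Delta\|+\theta r/t\le2+\theta\big(7+24\|S\Delta\|\big).$$
Thus $\|S\Delta\|\le3$, and $\|\nabla h(u)\|\le3+2+12=17$. Lemma 2 therefore applies with $b=3r$, $G'=17$ and $\gamma=\theta r$. We run it with failure probability $\exp(-t_0^2)$.

*Step 6: the total cost.* On the events above, for each $r$ the doubling stops at the latest when $m\ge C_1k$. Since $k\le d+1$, there are then at most $N_0=\lceil C\log(2/\delta)\log(2d)\rceil$ trials. Set $t_0^2=\log(9N_0/p)$. By a union bound over the first $N_0$ trials, all the events hold with probability at least $1-p$.

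Each trial then has $m=\widetilde O(d/n+k)$ and costs $\widetilde O(m\delta^{-c})+d+1$ evaluations. This gives (10). Finally,
$$\|y(u)-z\|\le(2+12\|S\|)/\lambda\le C\sqrt n/\lambda,$$
and gradients are read at scales below $1/\lambda$. □

### A.4 Proof of Lemma 4

*Proof.* Rescale so that $G=R=1$ and $x_0=0$, and write $B=B(0,1)$.

*The exponent 2.* Let $u$ be uniform on the unit sphere, and let $s=\varepsilon/(8d(1+L))$. The estimator $ds^{-1}(f(x+su)-f(x))u$ differs from $d\langle\nabla f(x),u\rangle u$ by at most $\varepsilon/16$. Its bias is therefore at most $\varepsilon/16$, and its second moment is at most $4d$. After $T$ steps, averaged projected SGD on $B$ has expected error at most $\sqrt{4d/T}+\varepsilon/8$. Take $T=\lceil64d/\varepsilon^2\rceil$ and apply Markov's inequality.

*The reduction.* It suffices to find a $320\varepsilon$-solution for all $\varepsilon$ below a small absolute constant. For such $\varepsilon$ we have $\delta^2=n\varepsilon\le1$.

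If $n>d$, then $d^2\le1/\varepsilon$. In this case we run the ellipsoid method on $B$ (bisection if $d=1$), reading gradients to accuracy $\varepsilon$. After $O(d^2\log(1/\varepsilon))$ cuts, the usual volume argument shows that some $2\varepsilon$-solution in $B$ has been removed (Bubeck, 2015, Section 2.2). The center at which it was removed is a $4\varepsilon$-solution. Returning the best feasible center costs $\widetilde O(d^3)=\widetilde O(d/\varepsilon)$ evaluations in total, which is within the claimed bound.

Now let $n\le d$, and run Algorithm 1. Fix shifts that satisfy (4). We first analyze a modified run. Whenever a call to Algorithm 2 violates a conclusion of Lemma 3, the modified run receives the exact proximal point from that call, at no cost.

*Step 1: the inner loop.* Fix an outer point $v\in B$. Let $g_i$ be the vector obtained by the same averaging operations as the stored vector $\tilde g_i$, but from the exact gradients at the same points. Then $\|g_i\|\le1$, $f^*(g_i)<\infty$ and $\|g_i-\tilde g_i\|\le\varepsilon^2$. Put
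$$\bar g=\frac1n\sum_ig_i,\qquad x=v-\frac{\bar g}\mu,\qquad\mathcal Q=\frac1n\sum_iQ_{v+\xi_i}(g_i)-\frac{\|\bar g\|^2}{2\mu},\qquad E=\Phi(v)-\mathcal Q.$$
Substituting $M(z)\ge Q_z(g_i)$ into (6) and minimizing gives
$$\Phi(v')\ge\mathcal Q+\langle\bar g,v'-v\rangle\qquad\text{for all }v'.\tag{21}$$
In particular $E\ge0$. Using $x$ as a candidate in (6) gives
$$E\le\frac1n\sum_i\big[M(x+\xi_i)-Q_{x+\xi_i}(g_i)\big].\tag{22}$$
Initially $g_i=\nabla f(0)$, so $f^*(g_i)=-f(0)$ and $E\le2+3\varepsilon\le5$.

An inner step draws $i$ and calls Algorithm 2 at $\tilde x+\xi_i$, where $\|\tilde x-x\|\le\varepsilon^2/\mu$. Let $g$ be the exact gradient at the returned point. The function $z\mapsto M(z)-Q_z(g)$ is nonnegative and $\lambda$-smooth, and it is at most $\delta^2/\lambda=\varepsilon^2$ at $\tilde x+\xi_i$. Write $Q=Q_{x+\xi_i}$. By (F3),
$$M(x+\xi_i)-Q(g)\le3\varepsilon^2.$$
The step replaces $g_i$ by $g_i'=(g_i+g)/2$. Since $\lambda=n\mu$ and $Q$ is $1/\lambda$-strongly concave, the new value $\mathcal Q'$ satisfies
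$$\begin{aligned}n(\mathcal Q'-\mathcal Q)&=Q(g_i')-Q(g_i)-\frac{\|g-g_i\|^2}{8\lambda}\\&\ge\tfrac12\big[Q(g)-Q(g_i)\big]\ \ge\ \tfrac12\big[M(x+\xi_i)-Q(g_i)-3\varepsilon^2\big].\end{aligned}$$
Averaging over $i$ and using (22), the new error $E'$ satisfies
$$\mathbb E[E'\mid\text{past}]\le E-\frac{E-3\varepsilon^2}{2n}.$$
After $N=\lceil2n\log(5/\varepsilon^2)\rceil$ steps, $\mathbb E[E]\le4\varepsilon^2$.

*Step 2: the outer loop.* Let $\mathcal Q_t$, $E_t$ and $\tilde g^{(t)}=\frac1n\sum_i\tilde g_i$ be the values at the end of the inner loop at $v_t$. Define
$$l_t(x)=\mathcal Q_t+\langle\tilde g^{(t)},x-v_t\rangle-2\varepsilon^2,\qquad\eta_t=2E_t+4\varepsilon^2.$$
The difference between the two sides of (21) is nonnegative and $\mu$-smooth. Apply (F3) to it, and use $\|\tilde g^{(t)}-\bar g\|\le\varepsilon^2$. This gives
$$l_t(x)\le\Phi(x)\le l_t(x)+\mu\|x-v_t\|^2+\eta_t\qquad(x\in B).$$
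Let $x^*$ minimize $\Phi$ on $B$. The point $w_{t+1}$ minimizes $l_t(w)+\mu\alpha_t\|w-w_t\|^2$ on $B$, and $x_{t+1}-v_t=\alpha_t(w_{t+1}-w_t)$. Hence
$$\begin{aligned}\Phi(x_{t+1})&\le(1-\alpha_t)l_t(x_t)+\alpha_t\big[l_t(w_{t+1})+\mu\alpha_t\|w_{t+1}-w_t\|^2\big]+\eta_t\\&\le(1-\alpha_t)\Phi(x_t)+\alpha_t\Phi(x^*)+\mu\alpha_t^2\big(\|x^*-w_t\|^2-\|x^*-w_{t+1}\|^2\big)+\eta_t.\end{aligned}$$
Subtract $\Phi(x^*)$, divide by $\alpha_t^2$, and sum over $t$. Since $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$, we obtain
$$\Phi(x_T)-\Phi(x^*)\le\frac{4\mu}{(T+1)^2}+\sum_{t<T}\eta_t.$$
We have $T=\lceil1/\varepsilon\rceil$, $\mathbb E\eta_t\le12\varepsilon^2$, and $|\Phi-f|\le\rho+\frac1{2\lambda}+\frac1{2\mu}\le2\varepsilon$. Therefore
$$\mathbb E\Big[f(x_T)-\min_Bf\Big]\le4\varepsilon+24\varepsilon+4\varepsilon=32\varepsilon.$$

*Step 3: the cost.* At every inner step $\|\tilde x\|\le1+2\varepsilon\le2$, and $i$ is uniform and independent of $\tilde x$. By (4), (10) and $n\le d$, the expected cost of the step is $\widetilde O(d+(d/n)\delta^{-c})$. There are $TN=\widetilde O(n/\varepsilon)$ steps. The expected total is (9), which equals $\widetilde O(d\,\varepsilon^{-(2c+2)/(c+2)})$. Every query has norm at most $1+C\varepsilon\le2$.

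*Step 4: the actual run.* Use Lemma 3 with $p=1/(10TN)$. Stop the algorithm, with output $0$, if it is about to query outside $B(0,2)$ or to exceed ten times the bound on the expected cost. This enforces the first property of attainability.

The shifts violate (4) with probability at most $0.01$. For good shifts, some call is modified with probability at most $0.1$. By Markov's inequality, the modified run exceeds the budget with probability at most $0.1$, and it has error above $320\varepsilon$ with probability at most $0.1$. Outside these events the two runs coincide. The success probability is thus greater than $1/2$. □

### A.5 Proof of Theorem 1

*Proof.* The map $c\mapsto(2c+2)/(c+2)$ is continuous and increasing. It fixes $\sqrt2$ and lies strictly below the identity on $(\sqrt2,2]$. Its iterates from $2$ therefore decrease to $\sqrt2$. Finitely many applications of Lemma 4 give an attainable exponent below the prescribed $c$, and (F1) gives (11). □

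### A.6 Proof of Corollary 1

*Proof.* We may assume $c\le2$. At the current point $x$, let
$$h(u)=\ell f(x+u/\ell)+\|u\|^2.$$
This function is $1$-strongly convex and $(2+L/\ell)$-smooth, and $\nabla h(u)=\nabla f(x+u/\ell)+2u$. Apply Lemma 2 with $b=G$, $G'=9G$ and $\gamma=\varepsilon/4$, and set $x^+=x+u/\ell$.

If $\|u\|\le\varepsilon/4$, then $\|\nabla f(x^+)\|\le3\varepsilon/4$, and we stop. Otherwise, the inequality $h(0)\ge h(u)-\gamma\|u\|+\frac12\|u\|^2$ gives
$$\ell\big(f(x)-f(x^+)\big)\ge\tfrac32\|u\|^2-\gamma\|u\|\ge\varepsilon^2/32,$$
and we continue from $x^+$. There are at most $1+32\ell\Delta_0/\varepsilon^2$ rounds. A union bound over the rounds completes the proof. □

## B THE PROOF OF THE LOWER BOUNDS

### B.1 Proof of Theorem 2

The hard family and the product structure of the posterior come from Zhang et al. (2026). We replace their one-step posterior estimate by a counting argument, and we add a smoothing step.

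*Proof.* Rescale so that $x_0=0$, $R=1$ and $G=4$. Let $K=\lfloor(\kappa/16)^2\rfloor$, so that $K\le d/256$ and $\varepsilon\le1/(4\sqrt K)$. Suppose the budget is $N<c_0d\kappa^2/\log d$. We may assume $1\le N\le d^2$.

Let $V$ have independent rows $v_1,\dots,v_K\sim\mathcal N(0,I/d)$, and define
$$\phi(x)=\max_i\langle v_i,x\rangle,\qquad\psi(x)=2(\|x\|-1)_+,\qquad r=\frac{\min\{s_{\min},1\}}{100d^4}.$$
Let $f=\phi_r+\psi_r$, where the subscript denotes averaging over a ball of radius $r$.

The singular values of $V$ lie within $\sqrt{K/d}+t$ of $1$ with probability at least $1-2\exp(-dt^2/2)$ (Davidson & Szarek, 2001). For large $C_0$, they therefore lie in $[1/2,2]$ with probability at least $0.9$. On this event $f$ is convex, $4$-Lipschitz and $(4d/r)$-smooth, so it satisfies both assumptions. Moreover, some point of the unit ball has $\langle v_i,x\rangle=-1/(2\sqrt K)$ for all $i$. Hence
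$$\min_{B(0,1)}f\le-\frac1{2\sqrt K}+4r.\tag{23}$$

*Step 1: the smoothing is not observed.* Run the method on $\phi+\psi_r$. Each query lies within $r$ of a given hyperplane $(v_i-v_j)^\perp$ with probability at most $r/s_{\min}$. Away from all these hyperplanes, $\phi_r=\phi$. This run therefore agrees with the run on $f$ except with probability $NK^2r/s_{\min}\le0.01$.

Since $\psi_r$ is known, it remains to analyze $N$ queries to $\phi$. Fix the randomness of the method. With each value, also reveal the smallest maximizing index. Let $\mathcal T$ be the transcript, and let $N_i$ count the appearances of index $i$.

*Step 2: information about one row.* Let $u$ be any unit vector that is a function of $\mathcal T$. Fix $i$ and all rows other than $v_i$. For $I\subseteq\{1,\dots,N\}$, consider the run in which queries at times in $I$ are answered by row $i$, and all other queries by the maximum over the other rows. Let $u_I$ be the resulting vector.

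This run makes $|I|$ adaptive linear measurements of $v_i$, and $\langle v_i,u_I\rangle$ is one more. By Gram–Schmidt, $d\langle v_i,u_I\rangle^2$ is stochastically dominated by $\chi^2_{|I|+1}$. The true run is one of these runs, with $|I|=N_i$. Since $\mathbb E\exp(\chi_j^2/4)=2^{j/2}$,
$$\mathbb E\exp\Big(\frac d4\langle v_i,u\rangle^2-N_i\log(2N)\Big)\le\sum_I2^{(|I|+1)/2}(2N)^{-|I|}\le4.$$
By Jensen's inequality,
$$\mathbb E\langle v_i,u\rangle^2\le b_i:=\frac4d\big(\mathbb E[N_i]\log(2N)+2\big).\tag{24}$$
Let $m_i=\mathbb E[v_i\mid\mathcal T]$. Taking $u$ parallel to $m_i$ shows that $\mathbb E\|m_i\|^2\le b_i$.

*Step 3: combining the rows.* Each answer imposes a linear equation on one row and a separate linear inequality on each other row. By induction, the rows are independent given $\mathcal T$. Hence $\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle v_i,v_j\rangle=0$ for $i\ne j$.

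Write the output as $\hat x=\|\hat x\|\hat u$, with $\|\hat u\|=1$. Splitting into conditional mean and variance, and using (24), gives
$$\mathbb E\Big\langle\sum_iv_i,\hat u\Big\rangle^2\le\sum_i\mathbb E\|m_i\|^2+\sum_i\mathbb E\langle v_i,\hat u\rangle^2\le\frac8d\big(N\log(2N)+2K\big)\le\frac K{640},$$
provided $c_0$ is small and $C_0$ is large. We have $\phi(\hat u)\ge\frac1K\langle\sum_iv_i,\hat u\rangle$. By Markov's inequality, $\phi(\hat u)\ge-1/(8\sqrt K)$ with probability at least $0.9$. In that case, Jensen's inequality gives
$$f(\hat x)\ge\phi(\hat x)+\psi(\hat x)\ge-\frac1{8\sqrt K}.$$
By (23), the error then exceeds $1/(4\sqrt K)\ge\varepsilon$.

Thus, with probability at least $0.79$, the function $f$ satisfies the assumptions and the method fails on it. This contradicts the assumed guarantee. □

### B.2 Proof of Proposition 1

We use Corollary 2.2 of Dorn et al. (2026). It states that, for $\varepsilon'\le1/32$, minimizing $1$-smooth convex quadratics with a minimizer in the unit ball to accuracy $\varepsilon'$, with probability $2/3$, requires $\Omega(d\min\{d,\varepsilon'^{-1/2}\})$ exact values.

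*Proof.* Rescale so that $G=R=1$ and $x_0=0$. Suppose $N$ evaluations suffice for our class. Let $q$ be a quadratic as above, with minimum value $q^*$. For $b<q^*$, set
$$f_b=\sqrt{2(q-b)},\qquad s=\sqrt{2(q^*-b)}.$$
We can write $f_b(x)=\sqrt{s^2+\|A(x-x^*)\|^2}$ with $\|A\|\le1$. So $f_b$ is convex, $1$-Lipschitz and $1/s$-smooth, and it belongs to the class whenever $s\ge\varepsilon$.

Start from $b=q(0)-1$, for which $s\in[1,\sqrt2]$. An $\varepsilon$-solution $\hat x$ for $f_b$ has value $v\in[s,s+\varepsilon]$, so
$$0\le q(\hat x)-q^*=(v^2-s^2)/2\le v\varepsilon.$$
Replace $b$ by $q(\hat x)-v\varepsilon-\varepsilon^2/2$. The new value $s'$ satisfies $\varepsilon^2\le s'^2\le5s\varepsilon$. After $O(\log\log\kappa)$ rounds we have $s\le10\varepsilon$, and one more round gives $q(\hat x)-q^*\le11\varepsilon^2$.

By (F1), $O(\log\log\kappa)$ repetitions per round give overall success probability $2/3$. The cited bound then implies $(N+1)(\log\log\kappa)^2=\Omega(d\kappa)$. □

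## C DETAILS OF FSZO

Both algorithms use the normalization $G=R=1$, $x_0=0$ and the parameters (5). Gradients are read at scales below $1/\lambda$, and $\Pi$ denotes projection onto the unit ball. The constants $\theta$, $C_1$ and $t_0$ are those of Appendix A.3.

**Algorithm 1** Frozen-Shift Zeroth-Order Optimization (FSZO)

**Require:** accuracy $\varepsilon$ and a solver attaining the exponent $c$.

1. Set $T=\lceil1/\varepsilon\rceil$, $N=\lceil2n\log(5/\varepsilon^2)\rceil$ and $w_0=x_0=0$.
2. Draw $\xi_1,\dots,\xi_n$ uniformly from $B(0,\rho)$. Read $\nabla f(0)$ to accuracy $\varepsilon^2$.
3. For $t=0,\dots,T-1$:
   - Set $\alpha_t=2/(t+2)$ and $v_t=(1-\alpha_t)x_t+\alpha_tw_t$.
   - Set each of $\tilde g_1,\dots,\tilde g_n$ to the reading of $\nabla f(0)$.
   - Repeat $N$ times:
     - Set $\tilde x=v_t-\frac1{n\mu}\sum_j\tilde g_j$, and draw $i$ uniformly from $\{1,\dots,n\}$.
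     - Obtain $y$ from Algorithm 2 at $z=\tilde x+\xi_i$.
     - Read $\nabla f(y)$ to accuracy $\varepsilon^2$, and replace $\tilde g_i$ by its average with this reading.
   - Set $w_{t+1}=\Pi\big(w_t-\frac1{2n\mu\alpha_t}\sum_j\tilde g_j\big)$ and $x_{t+1}=(1-\alpha_t)x_t+\alpha_tw_{t+1}$.
4. Return $x_T$.

**Algorithm 2** Proximal Step at $z$

1. Set $a=0$ and $r=1$.
2. Set $m=\lceil d/n+C_1t_0^2\rceil$.
3. Run one trial:
   - Draw a fresh $S\in\mathbb R^{m\times d}$, and define $y(u)$ and $h$ by (7).
   - Obtain $u$ from the procedure of Lemma 2, with $b=3r$, $G'=17$, $\gamma=\theta r$ and $L'=1+L\|S\|^2/\lambda$.
   - Read $\tilde g\approx\nabla f(y(u))$ to accuracy $\theta r^2/(7+24\|S\|)$.
4. If $W(u,\tilde g)>r^2/16$, double $m$ and go to line 3.
5. If $r\le\delta$, return $y(u)$. Otherwise set $a=\tilde g$, halve $r$, and go to line 2.
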